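\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eus}{e^{\mathrm{US}}}
\newcommand{\ebl}{e^{\mathrm{BL}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{The Exact Price of Estimating Gradients\\ by Sampling without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the unordered set estimator of Kool, van Hoof and Welling can be improved for bounded functions. For each distribution, we compare its worst-case squared error with that of the best estimator that knows the whole distribution and makes $k$ function evaluations, possibly adaptively and with bias. When the unordered set estimator takes $ck$ samples, $c>1$, the largest ratio over all distributions converges to an explicit function $\rho(c)$, which equals one at $c^*=1.169\ldots$ Asymptotically, 17\% more samples therefore match every estimator on every distribution, and 16\% do not. At equal budgets, the largest ratio against unbiased estimators is $(\frac12+o(1))\ln^2k$, where the previous lower bound was of order $\ln k$. Both results hold with the same constants for expectations and for the policy gradient estimator with built-in baseline. Both are attained by a sum-and-sample estimator on a distribution with two probability levels.
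\end{abstract}

\section{Introduction}
Seventeen percent more evens the score! We study the \emph{unordered set estimator} of \citet{kool2020estimating}, which uses a sample without replacement from a distribution $p=p_\theta$ on a finite domain $D$ to estimate
\begin{equation}
\mu=\sum_{i\in D}p_if_i
\qquad\text{or}\qquad
\gamma=\nabla_\theta\mu=\sum_{i\in D}p_if_ig_i,
\quad g_i=\nabla_\theta\log p_\theta(i).
\end{equation}
Its authors show that it Rao-Blackwellizes three other estimators, and they observe that it stays competitive whether the entropy of $p$ is high or low. This leaves open how it compares with \emph{all} estimators. A competitor might list the most likely categories, tailor its sampling to $p$, react to the values it has seen, or accept some bias.

We make this comparison separately for every $p$, taking the worst case over bounded $f$. The answer has two parts. Measured in variance at the same budget $k$, an unbiased competitor can win by a factor $(\frac12+o(1))\ln^2k$, and by no more. Measured in evaluations, the possible gain is small: asymptotically, the largest saving available to any competitor is a fraction $1-1/c^*\approx14.5\%$. We also find the whole curve that relates extra samples to the remaining gap in error.

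\paragraph{Related work.}
The unordered set estimator is an instance of the estimator of \citet{murthy1957ordered}, known in the sketching literature as subset conditioning \citep{cohen2008sketch}. \citet{kool2020estimating} combine it with REINFORCE \citep{williams1992simple} and add a baseline that is computed from the same sample. Its sampling design is of special interest because Stochastic Beam Search \citep{kool2019stochastic} generates it on domains that are too large to enumerate. The standard variance guarantee for this design is of the same order as for independent sampling (see e.g.\ \citealp{cohen2015multi}), which says little when $p$ is concentrated.

The closest earlier result is by \citet[Appendix B]{cohen2009stream}. They give an instance on which this design has a sum of variances $\Omega(\log k)$ times the optimum, even with $(\ln k)/2$ extra samples. We know of no earlier upper bound on this ratio. For a different design, priority sampling \citep{duffield2007priority}, one extra sample suffices to reach the optimum \citep{szegedy2006dlt,daliri2023simple}. \citet{aronow2026minimax} find the minimax unbiased strategy for bounded values among non-adaptive designs of a given expected size. Biased estimators are treated by \citet{hodges1982minimax} for simple random sampling, and \citet{chakrabarti2011query} study the query complexity of weighted averages for particular weight sequences.

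\section{Preliminaries}
We write $n$ for the sample size of the unordered set estimator and $k$ for the budget of its competitor. All $p_i$ are positive, and $\sum_ip_ig_i=0$. Any vectors $g_i$ with this property are the scores of some model. For a vector-valued function $u$ we put $\|u\|_\infty=\max_i\|u_i\|$, with the Euclidean norm inside. The variance of a random vector is the trace of its covariance. We often use
\[
q(x)=1-e^{-x},\qquad v(x)=\frac{x^2}{e^x-1}.
\]

\paragraph{Exponential clocks.}
Give category $i$ the clock $Z_i=\xi_i/p_i$, where the $\xi_i$ are independent standard exponential variables. The set $S^n$ of the $n$ categories with the smallest clocks is a sample without replacement from $p$. This is the Gumbel-Top-$k$ trick on a different scale. Let $T_n$ be the $n$-th smallest clock and $T_n^{-i}$ the $n$-th smallest among those other than $Z_i$. Then $i\in S^n$ exactly when $Z_i<T_n^{-i}$. Moreover, $T_n^{-i}$ equals $T_{n+1}$ if $i\in S^n$, and $T_n$ otherwise.

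\paragraph{The unordered set estimators.}
For $C\subseteq S=S^n$, let $P_C(S)$ be the probability of obtaining $S$ given that the elements of $C$ are drawn first. The estimator of an expectation and the policy gradient estimator with built-in baseline are
\begin{align}
\eus_n(u)&=\sum_{i\in S}p_i\frac{P_{\{i\}}(S)}{P_\emptyset(S)}\,u_i,\\
\ebl_n&=\sum_{i\in S}p_i\frac{P_{\{i\}}(S)}{P_\emptyset(S)}\,g_i
\Big(f_i-\sum_{j\in S}p_j\frac{P_{\{i,j\}}(S)}{P_{\{i\}}(S)}f_j\Big).\label{eq:bl}
\end{align}
Both are unbiased. If $|D|\le n$, they return the exact answer.

\paragraph{Two known variance bounds.}
Let $2\le n<|D|$. \citet[Section 3.2]{kool2020estimating} show that $\eus_n(u)$ is the conditional expectation, given $S^n$, of the importance-weighted estimator $\sum_{i\in S^n}p_iu_i/q(p_iT_{n+1})$. The weights of the latter are uncorrelated \citep[Lemma 4.2]{cohen2008sketch}, so
\begin{equation}\label{eq:iw}
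\Var\eus_n(u)\le\sum_{i\in D}W_i\|u_i\|^2,
\qquad W_i=\E\left[\frac{p_i^2}{\exp(p_iT_n^{-i})-1}\right].
\end{equation}
They show the same for the estimator of \citet{raj1956some}, which sums $p_iu_i$ over $S^{n-1}$ and gives all remaining mass to the $n$-th draw. That estimator is unbiased given $S^{n-1}$, and its conditional variance yields
\begin{equation}\label{eq:raj}
\Var\eus_n(u)\le\sum_{i<j}p_ip_j\|u_i-u_j\|^2\,P(i,j\notin S^{n-1}).
\end{equation}

\paragraph{Worst-case risk.}
A \emph{$k$-evaluation estimator} is a randomized algorithm that knows $p$ (and $g$) and evaluates the real function $f$ at no more than $k$ adaptively chosen categories.

\begin{definition}
Fix $p$. The \emph{risk} of an estimator $e$ is the smallest $r\in[0,\infty]$ such that
\begin{align*}
\E(e-\mu)^2&\le r\,\|f\|_\infty^2&&\text{for all $f$ (the \emph{expectation problem}), or}\\
\E\|e-\gamma\|^2&\le r\,\|f-\mu\|_\infty^2\|g\|_\infty^2&&\text{for all $f,g$ (the \emph{gradient problem}).}
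\end{align*}
The scores may have any finite dimension. In either problem, $\cM_k(p)$ is the infimum of the risk over all $k$-evaluation estimators, and $\cU_k(p)$ is the infimum over unbiased ones. We write $\cR_n(p)$ for the risk of $\eus_n(f)$ in the first problem and of $\ebl_n$ in the second.
\end{definition}
The gradient risk is measured in units of the advantage $f-\mu$, since adding a constant to $f$ does not change $\gamma$.

\paragraph{The threshold variance.}
For $k<|D|$, let the \emph{threshold} $\tau$ solve $\sum_i\min(1,p_i/\tau)=k$, and note that $\tau\le1/k$. Following \citet{duffield2007priority}, put
\[
\pi_i=\min(1,p_i/\tau),\qquad
V_k=\sum_ip_i^2(1/\pi_i-1)=\sum_ip_i(\tau-p_i)_+ .
\]
For $k\ge|D|$ put $V_k=0$. These definitions also make sense for weights with sum less than one. The function
\begin{equation}\label{eq:psi}
\psi_t(x)=\min_{0<\alpha\le1}\big\{x^2(1/\alpha-1)+t^2\alpha\big\}=t^2-(t-x)_+^2
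\end{equation}
gives, by the choice $\alpha=\pi_i$,
\begin{equation}\label{eq:dual}
V_k\ge\sum_i\psi_t(p_i)-kt^2\quad\text{for all }t>0,\text{ with equality at }t=\tau.
\end{equation}
In particular, $V_k$ is nonincreasing in $k$. We call $H=\{i:p_i\ge\tau\}$ the \emph{heavy} and $L=D\setminus H$ the \emph{light} categories. The number $m=k-|H|=\sum_{i\in L}\pi_i$ is a positive integer, and $V_k=\tau^2d$ with $d=\sum_i\pi_i(1-\pi_i)$.

\section{Methodology}
We first state the two main results. We then bound the variance of $\eus_n$ by a multiple of $V_k$, show that the built-in baseline has negligible cost, and show that no estimator does much better than $V_k$. Section~\ref{sec:examples} supplies the matching examples.

\subsection{The competitive ratio}
\begin{definition}
For $c>1$, the \emph{trade-off curve} is
\begin{equation}\label{eq:rho}
\rho(c)=\frac{(1+\beta)^2}{4\beta c},
\qquad\text{where}\quad
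\beta=\beta(c)=\max\Big\{1,\ \max_{x>0}\frac{v(x)}{c-q(x)}\Big\}.
\end{equation}
\end{definition}
This curve is continuous and strictly decreasing. It crosses one at a point $c^*$ with $1.169<c^*<1.17$ (Appendix~\ref{app:constant}). Table~\ref{tab:rho} lists some values. Suprema below range over all distributions on finite domains with $|D|>k$.

\begin{theorem}\label{thm:curve}
For every $c>1$, in both the expectation and the gradient problem,
\[
\lim_{k\to\infty}\sup_p\frac{\cR_{\lceil ck\rceil}(p)}{\cM_k(p)}
=\lim_{k\to\infty}\sup_p\frac{\cR_{\lceil ck\rceil}(p)}{\cU_k(p)}=\rho(c).
\]
\end{theorem}

\begin{theorem}\label{thm:equal}
In both the expectation and the gradient problem, as $k\to\infty$,
\[
\sup_p\frac{\cR_k(p)}{\cU_k(p)}=\Big(\frac12+o(1)\Big)\ln^2k.
\]
\end{theorem}
\begin{proof}[Proof of both theorems]
The upper bounds are proved in Section~\ref{sec:lower} and the lower bounds in Section~\ref{sec:examples}.
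\end{proof}

\begin{table}[t]
\centering
\caption{Numerical values of the trade-off curve.}\label{tab:rho}
\smallskip
\begin{tabular}{l|cccccc}
Sample ratio $c$ & 1.01 & 1.05 & 1.10 & $c^*$ & 1.25 & $\ge1.5$\\\hline
Largest risk ratio $\rho(c)$ & 3.19 & 1.67 & 1.24 & 1 & 0.86 & $1/c$
\end{tabular}
\end{table}

\subsection{The variance with extra samples}
A category whose expected number of hits is $x$ adds $q(x)$ to the sample size and, up to scaling, $v(x)$ to the variance. The following inequality compares a weighted sum of these two costs with the optimum in \eqref{eq:psi}.

\begin{lemma}\label{lem:point}
Let $\sigma=2\beta c/(1+\beta)$. Then $v(x)+\beta q(x)\le\rho(c)\,\psi_\sigma(x)$ for all $x>0$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(c)$, so that $\rho\sigma^2=\beta c$ and $2\rho\sigma=1+\beta$. By the definition of $\beta$ we have $v+\beta q\le\beta c$ everywhere, which is the claim for $x\ge\sigma$. The function
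\[
\frac{v(x)+\beta q(x)}{x}=\frac x2\coth\frac x2-\frac x2+\beta\int_0^1e^{-xs}\,ds
\]
is convex. It tends to $2\rho\sigma$ at $0$ and is at most $\rho\sigma$ at $\sigma$. On $(0,\sigma]$ it is therefore at most $\rho(2\sigma-x)=\rho\,\psi_\sigma(x)/x$.
\end{proof}

The time at which sampling stops is random and need not be concentrated. Nevertheless, its randomness costs only an additive constant in the budget.

\begin{proposition}\label{prop:extra}
If $c>1$ and $n\ge c(k+3)$, then $\Var\eus_n(u)\le\rho(c)\,V_k\,\|u\|_\infty^2$.
\end{proposition}
\begin{proof}
We may assume $|D|>n$. Apply Lemma~\ref{lem:point} at $x=p_it$, divide by $t^2$ and take $\alpha=\pi_i$ in \eqref{eq:psi}:
\[
\frac{p_i^2}{e^{p_it}-1}+\beta\,\frac{q(p_it)}{t^2}
\le\rho\,p_i^2(1/\pi_i-1)+\beta c\,\frac{\pi_i}{t^2}.
\]
Put $t=T_n^{-i}$, take expectations and sum over $i$. Writing $T=T_{n+1}$, we have $\E[q(p_iT_n^{-i})(T_n^{-i})^{-2}]=\E[\ind\{i\in S^n\}T^{-2}]$, so
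\[
\sum_iW_i+\beta n\,\E T^{-2}\le\rho V_k+\beta c\sum_i\pi_i\,\E(T_n^{-i})^{-2}.
\]
By \eqref{eq:iw}, it remains to show that the last sum is at most $(k+3)\E T^{-2}$.

Let $r=\sum_{i\notin S^n}p_i$. Since $\pi_i\le p_i/\tau$,
\[
\sum_i\pi_i(T_n^{-i})^{-2}\le kT^{-2}+\frac r\tau\,(T_n^{-2}-T^{-2}).
\]
Given $S^n$ and $T_n$, the gap $T-T_n$ is exponential with rate $r$. Hence $\E[r(T_n^{-2}-T^{-2})]=2\E T^{-3}$. With $t_0=1/\tau$, it now suffices to prove
\begin{equation}\label{eq:moments}
t_0\,\E T^{-3}\le\tfrac32\,\E T^{-2}.
\end{equation}

Let $N$ count the clocks below $t$, let $N^{-i}$ omit clock $i$, and put $F(t)=P(T\le t)=P(N>n)$ and $q_i=q(p_it)$. As $p_it\ge q_i$,
\[
tF'(t)\ge\sum_iq_i(1-q_i)P(N^{-i}=n)=\operatorname{Cov}(N,\ind\{N>n\})\ge(n+1-\E N)F(t).
\]
For $t\le t_0$ we have $\E N\le\sum_i\pi_i=k$. Since $n\ge k+4$, it follows that $tF'\ge5F$ on $(0,t_0]$. Let $I_3=\int_0^{t_0}t_0t^{-3}dF$ and $I_2=\int_0^{t_0}t^{-2}dF$, which are finite because $F(t)=O(t^{n+1})$. Integration by parts gives
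\[
I_3-I_2=\int_0^{t_0}(3t_0t^{-4}-2t^{-3})F(t)\,dt\le\tfrac15(3I_3-2I_2),
\]
so $I_3\le\frac32I_2$. For $t>t_0$ we have $t_0t^{-3}\le t^{-2}$, and \eqref{eq:moments} follows.
\end{proof}

\subsection{The variance at equal budgets}
With no extra samples, light categories can push heavy ones out of the sample. The heavy category that arrives last typically has $\xi_i\approx\ln k$, and the cost of losing it is quadratic in this number.

\begin{proposition}\label{prop:equal}
There is an absolute constant $C_0>0$ such that, for all $k\ge2$,
\[
\Var\eus_k(u)\le\lambda_kV_k\|u\|_\infty^2,
\qquad\lambda_k=\tfrac12\ln^2k+C_0\ln^{3/2}k.
\]
\end{proposition}
\begin{proof}
The proof, which uses both \eqref{eq:iw} and \eqref{eq:raj}, is in Appendix~\ref{app:equal}.
\end{proof}

\subsection{The built-in baseline}
If an oracle supplied $\mu$, we could estimate the gradient by $\eus_n((f-\mu)g)$, to which the preceding bounds apply. The built-in baseline is almost as good as this oracle, uniformly in $p$ and even on the scale of $V_n$.

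\begin{proposition}\label{prop:baseline}
For all $n\ge4$,
\[
\E\big\|\ebl_n-\eus_n((f-\mu)g)\big\|^2
\le\frac{e^8\lambda_n}{\lfloor n/2\rfloor}\,V_n\,\|f-\mu\|_\infty^2\|g\|_\infty^2 .
\]
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:baseline}.
\end{proof}

\subsection{Comparison with arbitrary estimators}\label{sec:lower}
\begin{proposition}\label{prop:lower}
The following hold, with $o(1)$ terms that are uniform in $p$ as $k\to\infty$.
\begin{enumerate}
\item[(a)] $\cU_k\ge V_k$ in the expectation problem, and $\cU_k\ge(1-o(1))V_k$ in the gradient problem.
\item[(b)] In both problems, $\cM_k\ge(1-o(1))V_{k'}$ for an integer $k'=k+O(k^{3/4})$ that depends only on $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both parts are proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{proof}[Upper bounds in Theorems~\ref{thm:curve} and~\ref{thm:equal}]
Let $n=\lceil ck\rceil$ and $1<c'<c$. For large $k$ we have $n\ge c'(k'+3)$. Proposition~\ref{prop:extra} gives $\cR_n\le\rho(c')V_{k'}$ for expectations. For gradients, Proposition~\ref{prop:baseline}, the triangle inequality in $L^2$ and $V_n\le V_{k'}$ give $\cR_n\le(\rho(c')+o(1))V_{k'}$. Now apply Proposition~\ref{prop:lower}(b), use $\cM_k\le\cU_k$, and let $c'$ tend to $c$.

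In the same way, Propositions~\ref{prop:equal} and~\ref{prop:baseline} give $\cR_k\le(1+o(1))\lambda_kV_k$ in both problems, and Proposition~\ref{prop:lower}(a) completes the proof.
\end{proof}

For expectations and unbiased competitors, no limit is needed.
\begin{corollary}
In the expectation problem, $\cR_n(p)\le\cU_k(p)$ for every $p$, every $k\ge1$ and every $n\ge1.17(k+3)$.
\end{corollary}
\begin{proof}
Combine Propositions~\ref{prop:extra} and~\ref{prop:lower}(a) with $\rho(1.17)<1$.
\end{proof}

\paragraph{Scope \& limitations.}
Our comparisons hold for each $p$, but in the worst case over $f$ and $g$. An estimator that exploits smoothness or other structure of a particular $f$ may gain more. We count evaluations of $f$ and charge the competitor nothing for inspecting $p$. The sharp constants for gradients and for biased competitors are asymptotic in $k$.

Unbiasedness cannot be dropped from Theorem~\ref{thm:equal}. If $k$ equally likely categories hold all but a mass $\varepsilon$, summing them estimates $\mu$ with risk $\varepsilon^2$, whereas $V_k$ is of order $\varepsilon/k$ as $\varepsilon\to0$.

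\subsection{Relation to other sampling schemes}
\paragraph{Relation to sampling with replacement.}
The mean of independent samples has no finite analogue of $c^*$. If one category has mass $1-\varepsilon$, its risk is at least $\varepsilon(1-\varepsilon)/n$. Evaluating that category and one sample from the rest has risk at most $\varepsilon^2$.

\paragraph{Relation to variance-optimal sketches.}
For orthonormal $u_i$, the variance of $\eus_n(u)$ is the sum of the variances of its weights. This is the criterion of \citet{cohen2009stream}, whose optimum is $V_k$. Propositions~\ref{prop:extra} and~\ref{prop:equal} and the examples below therefore also give the exact price of this design in their setting. In particular, the gap at equal budgets is $(\frac12+o(1))\ln^2k$. Unlike priority sampling, the design needs a number of extra samples that is linear in $k$.

\section{Examples}\label{sec:examples}
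We use distributions with a \emph{head} of $h$ categories of probability $a$ each, and a uniform \emph{tail} of total mass $\varepsilon=1-ha$. The instance of \citet{cohen2009stream} also has this form, with other parameters. The competitor is the deterministic sum-and-sample estimator \citep{liu2019rao}. It sums over the head and averages $k-h$ independent samples from the tail. For expectations it is unbiased and has risk at most $\varepsilon^2/(k-h)$.

\begin{lemma}\label{lem:omega}
Let $\alpha_i=P(i\in S^n)$ and $\Omega_n=\sum_ip_i^2(1/\alpha_i-1)$. Then $\cR_n\ge\Omega_n$ for expectations, and $\cR_n\ge(1-O(\max_ip_i))\,\Omega_n$ for gradients.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, a variable that has mean $y$ and vanishes unless $i\in S^n$ has variance at least $y^2(1/\alpha_i-1)$. For expectations, average over independent signs $f_i$. This gives the sum of the variances of the weights, which is at least $\Omega_n$.

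For gradients, take the softmax scores $g_i=\ind_i-p\in\mathbb{R}^D$, which satisfy $\|g_i\|^2\le1+\max_jp_j$. Let $f$ alternate between $1$ and $-1$ in order of decreasing probability, so that $|\mu|\le\max_jp_j$. The coefficients of the $g_i$ in \eqref{eq:bl} sum to zero (Appendix~\ref{app:baseline}). Thus coordinate $i$ of $\ebl_n$ vanishes unless $i\in S^n$, and its mean is $p_i(f_i-\mu)$. Sum over the coordinates.
\end{proof}

\subsection{A nearly empty tail}
\begin{proof}[Lower bound in Theorem~\ref{thm:equal}]
Take $h=k-1$ and a tail of $k$ categories. The largest head clock is $\Lambda/a$, where $\Lambda$ is the maximum of $k-1$ standard exponential variables, so $\E\Lambda\ge\ln k$. If two tail clocks fall below it, a head category is left out of $S^k$. Hence $\Omega_k$ is at least $a^2$ times the probability of this event, and Fatou's lemma gives
\[
\liminf_{\varepsilon\to0}\frac{\Omega_k}{\varepsilon^2}
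\ge\binom k2\frac{\E\Lambda^2}{k^2}\ge\frac{1-1/k}{2}\,\ln^2k .
\]
For expectations, the competitor has risk at most $\varepsilon^2$. For gradients, apply it to $(f-b)g$, where $b$ is the average of $f$ over the head. This is unbiased and needs no further evaluations. Since $|b-\mu|\le\frac{\varepsilon}{1-\varepsilon}\|f-\mu\|_\infty$, its risk is at most $\varepsilon^2/(1-\varepsilon)^2$. Apply Lemma~\ref{lem:omega}, and let $\varepsilon\to0$ and then $k\to\infty$.
\end{proof}

\subsection{A tail of constant mass}
\begin{proof}[Lower bound in Theorem~\ref{thm:curve}]
Fix $x>0$, put $y=c-q(x)>0$, and fix $\delta>y$. For $n=\lceil ck\rceil$, take a tail of $h^2$ categories and
\[
h=\Big\lfloor\frac{n}{q(x)+\delta}\Big\rfloor,\qquad
t_0=h(x+\delta),\qquad a=\frac{x}{t_0},\qquad\varepsilon=\frac{\delta h}{t_0}.
\]
For fixed $s>0$, the number of clocks below $st_0$ has mean $h(q(sx)+s\delta)+O(1)$ and variance $O(h)$. By Chebyshev's inequality, $T_n/t_0$ and $T_{n+1}/t_0$ tend to one in probability. A head category therefore has $\alpha_i=\E\,q(aT_n^{-i})\to q(x)$. Since $\sum_i\alpha_i=n$, a tail category has $\alpha_i=(\delta+o(1))/h$. It follows that
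\[
\Omega_n=\frac{h}{t_0^2}\big(v(x)+\delta+o(1)\big).
\]
We have $k-h=h(\delta-y)/c+O(1)$, so the competitor has risk at most
\[
\frac{\varepsilon^2}{k-h}=\frac{h}{t_0^2}\Big(\frac{c\,\delta^2}{\delta-y}+o(1)\Big).
\]
For gradients, first average $f$ over $\lfloor\sqrt k\rfloor$ independent draws from $p$ to get a baseline $b$. Then spend the remaining budget on the sum-and-sample estimator for $(f-b)g$. This is unbiased given $b$, and $\E(b-\mu)^2=o(1)\|f-\mu\|_\infty^2$, so the same asymptotic bound holds. By Lemma~\ref{lem:omega}, in both problems,
\[
\liminf_{k\to\infty}\frac{\cR_n}{\cU_k}\ge\frac1c\Big(1+\frac{v(x)}\delta\Big)\Big(1-\frac y\delta\Big).
\]
If $\beta>1$, choose $x$ with $v(x)=\beta y$ and take $\delta=2\beta y/(\beta-1)$. The right side is then $(1+\beta)^2/(4\beta c)$. If $\beta=1$, let $\delta\to\infty$ to get $1/c$. In both cases the bound is $\rho(c)$, and it also holds for $\cM_k\le\cU_k$.
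\end{proof}

\section{Discussion}
For bounded functions, the robustness to entropy that \citet{kool2020estimating} observed extends to every distribution and every competitor. A sample that is larger by a factor of $1.17$ asymptotically makes up for full knowledge of $p$, adaptivity and bias together. The built-in baseline does not change this factor.

The examples show where the remaining gain is found: on distributions that have a plateau of likely categories next to a diffuse tail. Their analysis uses only inclusion probabilities, so the loss comes from the sampling design. It would be useful to know the exact ratio at small budgets such as $k=4$, where the lower-order terms in our bounds matter.

\begin{thebibliography}{99}
\bibitem[Aronow \& Lopatto(2026)]{aronow2026minimax}
P.~M. Aronow and P.~Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

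\bibitem[Boland et~al.(1994)]{boland1994hazard}
P.~J. Boland, E.~El-Neweihi, and F.~Proschan. Applications of the hazard rate ordering in reliability and order statistics. \emph{Journal of Applied Probability}, 31, 1994.

\bibitem[Chakrabarti et~al.(2011)]{chakrabarti2011query}
A.~Chakrabarti, V.~Guruswami, A.~Wirth, and A.~Wirth. The query complexity of estimating weighted averages. \emph{Acta Informatica}, 48, 2011.

\bibitem[Cohen(2015)]{cohen2015multi}
E.~Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

\bibitem[Cohen \& Kaplan(2008)]{cohen2008sketch}
E.~Cohen and H.~Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.

\bibitem[Cohen et~al.(2009)]{cohen2009stream}
E.~Cohen, N.~Duffield, H.~Kaplan, C.~Lund, and M.~Thorup. Stream sampling for variance-optimal estimation of subset sums. In \emph{Symposium on Discrete Algorithms}, 2009. Full version: arXiv:0803.0473.

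\bibitem[Daliri et~al.(2023)]{daliri2023simple}
M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

\bibitem[Duffield et~al.(2007)]{duffield2007priority}
N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 54(6), 2007.

\bibitem[Hodges \& Lehmann(1982)]{hodges1982minimax}
J.~L. Hodges and E.~L. Lehmann. Minimax estimation in simple random sampling. In \emph{Statistics and Probability: Essays in Honor of C.~R. Rao}, pp.\ 325--327, 1982.

\bibitem[Kool et~al.(2019)]{kool2019stochastic}
W.~Kool, H.~van Hoof, and M.~Welling. Stochastic beams and where to find them: The Gumbel-top-$k$ trick for sampling sequences without replacement. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Kool et~al.(2020)]{kool2020estimating}
W.~Kool, H.~van Hoof, and M.~Welling. Estimating gradients for discrete random variables by sampling without replacement. In \emph{International Conference on Learning Representations}, 2020. arXiv:2002.06043.

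\bibitem[Liu et~al.(2019)]{liu2019rao}
R.~Liu, J.~Regier, N.~Tripuraneni, M.~Jordan, and J.~McAuliffe. Rao-Blackwellized stochastic gradients for discrete distributions. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Murthy(1957)]{murthy1957ordered}
M.~N. Murthy. Ordered and unordered estimators in sampling without replacement. \emph{Sankhy\=a}, 18:379--390, 1957.

\bibitem[Pathak(1964)]{pathak1964inverse}
P.~K. Pathak. On inverse sampling with unequal probabilities. \emph{Biometrika}, 51, 1964.

\bibitem[Raj(1956)]{raj1956some}
D.~Raj. Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association}, 51:269--284, 1956.

\bibitem[Szegedy(2006)]{szegedy2006dlt}
M.~Szegedy. The DLT priority sampling is essentially optimal. In \emph{Symposium on Theory of Computing}, 2006.

\bibitem[Williams(1992)]{williams1992simple}
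R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.
\end{thebibliography}

\appendix

\section{The variance at equal budgets}\label{app:equal}
We prove Proposition~\ref{prop:equal} with the help of two lemmas. Assume $|D|>k$ and write $V=V_k$.

\subsection{Moving all deadlines to a common time}
\begin{lemma}\label{lem:merge}
Let $N(t)$ count how many of a finite family of independent exponential clocks lie below $t$. For an integer $l\ge0$, a real $\nu>0$ and times $t_1\ge\dots\ge t_h>0$,
\[
\sum_{j=1}^ht_j^{-\nu}P(N(t_j)\ge l+j)\le\sup_{t>0}\ t^{-\nu}\,\E(N(t)-l)_+ .
\]
\end{lemma}
\begin{proof}
Put $G_j(t)=P(N(t)\ge j)$ and discard the indices that exceed the number of clocks. Let $q_i(t)$ be the distribution function of clock $i$. Conditioning on that clock gives
\[
\frac{G_j'}{G_j}=\sum_i\frac{q_i'}{q_i+P(N^{-i}\ge j)/P(N^{-i}=j-1)} .
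\]
A sum of independent Bernoulli variables has a log-concave mass function, so the right side is nondecreasing in $j$. Hence $G_{j'}/G_j$ is nondecreasing in $t$ whenever $j'>j$. (This is a form of the ordering of order statistics of \citet{boland1994hazard}.)

Let $\Phi_r(t)=t^{-\nu}\sum_{j\le r}G_{l+j}(t)$. We show by induction that the first $r$ terms of the sum in the lemma total at most $\Phi_r(s)$ for some $s\ge t_r$. For $r=1$, take $s=t_1$. For the step, put $\phi=\Phi_{r+1}-\Phi_r$ and note that $\phi/\Phi_r$ is nondecreasing. If $\Phi_r(t_{r+1})\ge\Phi_r(s)$, replace $s$ by $t_{r+1}$. Otherwise $\phi(s)\ge\phi(t_{r+1})$, and we keep $s$. The lemma follows from $\sum_{j\ge1}G_{l+j}(s)=\E(N(s)-l)_+$.
\end{proof}

\subsection{The overflow of light categories}
From now on, $N(t)$ counts the light clocks below $t$.
\begin{lemma}\label{lem:overflow}
For all $t>0$ we have $\E(N(t)-m)_+\le t^2V/2$. If $m\ge2$, then also
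\begin{equation}\label{eq:early}
\sum_{i\in L}p_i\,\E\big(1/T_k^{-i}-\tau\big)_+\le3V .
\end{equation}
\end{lemma}
\begin{proof}
If $m=1$, the light mass is $\tau$ and $V=2\sum_{i<j\in L}p_ip_j$. The claim then follows from $(N-1)_+\le\binom N2$.

Let $m\ge2$ and $s=t\tau$. For $s\le1$, let $Y=Y_s$ be a sum of independent Bernoulli variables with means $s\pi_i$, $i\in L$. It stochastically dominates $N(t)$. Put $\chi(s)=\E(Y_s-m)_+$. The variable $Y_1-m$ is an integer with mean zero and variance $d$, so $\chi(1)=\frac12\E|Y_1-m|\le d/2$. Differentiation gives
\begin{equation}\label{eq:chi}
s\chi'(s)=\sum_{i\in L}s\pi_iP(Y^{-i}\ge m)=\E[Y\ind\{Y>m\}]=\chi(s)+mP(Y>m).
\end{equation}
Similarly, $(j+1)P(Y\ge j+1)\le\sum_is\pi_iP(Y^{-i}\ge j)\le smP(Y\ge j)$. Summing a geometric series shows that $P(Y>m)\ge(1-\frac{sm}{m+2})\chi(s)$. Therefore
\[
s\chi'(s)\ge\Big(1+m-\frac{sm^2}{m+2}\Big)\chi(s)\ge(3-s)\chi(s).
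\]
The last step compares two linear functions of $s$, and it holds at $s=0$ and $s=1$ because $m\ge2$. Integrating from $s$ to $1$ gives
\begin{equation}\label{eq:cubic}
\chi(s)\le s^3e^{1-s}d/2\le s^2d/2=t^2V/2 .
\end{equation}
For $s\ge1$, the inequality $e^{-s\pi}\ge(1-\pi)(1-(s-1)\pi)$ gives $q(s\pi_i)\le\pi_i+(s-1)\pi_i(1-\pi_i)$. Coupling $N(t)$ with $Y_1$ term by term, we find
\[
\E(N(t)-m)_+\le\chi(1)+(s-1)d\le(s-\tfrac12)d\le s^2d/2 .
\]

Finally, for light $i$ the event $T_k^{-i}\le t$ requires at least $m$ other light clocks below $t$. By the first equality in \eqref{eq:chi} and by \eqref{eq:cubic}, the left side of \eqref{eq:early} equals
\[
\tau^2\!\int_0^1\sum_{i\in L}\pi_iP(T_k^{-i}\le s/\tau)\frac{ds}{s^2}
\le\tau^2\!\int_0^1\frac{\chi'(s)}{s^2}\,ds
=\tau^2\Big(\chi(1)+2\!\int_0^1\frac{\chi(s)}{s^3}\,ds\Big)\le(e-\tfrac12)V.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equal}}
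Assume $\|u\|_\infty\le1$ and take $n=k$ in \eqref{eq:iw} and \eqref{eq:raj}. We use $x/q(x)\le1+x$ twice below.

\paragraph{Heavy categories.}
Let $\Lambda=\max_{i\in H}\xi_i$, with $\Lambda=0$ if $H$ is empty. Then $\E\Lambda\le1+\ln k$ and $\Var\Lambda\le2$. Integrating over $Z_i>T_k^{-i}$ shows that, for $i\in H$,
\[
W_i=\E\Big[\ind\{i\notin S^k\}\frac{p_i^2}{q(\xi_i)^2}\Big]
\le\E\Big[\ind\{i\notin S^k\}\frac{(1+\Lambda)^2}{Z_i^2}\Big].
\]
Condition on the heavy clocks and sort them as $t_1>\dots>t_{|H|}$. The category at $t_j$ is outside $S^k$ exactly when $N(t_j)\ge m+j$. Lemma~\ref{lem:merge} with $l=m$ and $\nu=2$, followed by Lemma~\ref{lem:overflow}, gives
\begin{equation}\label{eq:heavy}
\sum_{i\in H}W_i\le\tfrac12\E(1+\Lambda)^2\,V\le\big(\tfrac12(2+\ln k)^2+1\big)V.
\end{equation}

\paragraph{Light categories when $m\ge2$.}
For light $i$ and $t>0$,
\[
\frac{p_i^2}{e^{p_it}-1}\le p_i(p_i+1/t)e^{-p_it}\le2\tau p_ie^{-p_it}+p_i(1/t-\tau)_+ .
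\]
By \eqref{eq:early}, it follows that $\sum_{i\in L}W_i\le2\tau^2\sum_{i\in L}\pi_iP(i\notin S^k)+3V$.

Let $A=\{i\in D:\pi_i>1/2\}$. Then $|A|\le2k$, $\sum_{i\notin A}\pi_i\le2d$, and $|A|-k\le\sum_{i\in A}(1-\pi_i)\le2d$. Put $Z^*=\max_{i\in A}Z_i$, with $Z^*=0$ if $A$ is empty, so that $\E Z^*\le2(1+\ln2k)/\tau$. We have $|A\setminus S^k|=|A|-k+|S^k\setminus A|$. When this number is positive, all clocks in $S^k$ lie below $Z^*$. Hence
\[
\E|A\setminus S^k|\le2d+\sum_{j\notin A}p_j\,\E Z^*\le(6+4\ln2k)\,d .
\]
Thus $\sum_{i\in L}\pi_iP(i\notin S^k)\le(8+4\ln2k)d$ and $\sum_{i\in L}W_i\le(19+8\ln2k)V$. With \eqref{eq:iw} and \eqref{eq:heavy}, this proves the proposition for $m\ge2$.

\paragraph{Light categories when $m=1$.}
Split $u=u\ind_H+u\ind_L$. The variance for the first part is bounded by \eqref{eq:iw} and \eqref{eq:heavy}. For the second part we use \eqref{eq:raj}. Pairs of heavy categories contribute nothing, and pairs of light categories contribute at most $4\sum_{i<j\in L}p_ip_j=2V$.

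For the mixed pairs, fix $i\in L$ and recall that $|H|=k-1$. If $i\notin S^{k-1}$, the heavy category at $t_j$ is outside $S^{k-1}$ only when $N^{-i}(t_j)\ge j$. Its mass is at most $\Lambda/t_j$. By Lemma~\ref{lem:merge} with $l=0$ and $\nu=1$, the mixed pairs that contain $i$ contribute at most
\[
p_i\,\E\Lambda\,\sup_{t>0}\E N^{-i}(t)/t\le p_i(\tau-p_i)\,\E\Lambda .
\]
So $\Var\eus_k(u\ind_L)\le(3+\ln k)V$. Adding the standard deviations of the two parts and squaring gives $(\frac12\ln^2k+O(\ln^{3/2}k))V$. \qed

\section{The built-in baseline}\label{app:baseline}
We first show that spending one evaluation on a draw from $p$ barely changes the threshold variance. Write $V_k(D')$ for the threshold variance of the unnormalized weights $(p_i)_{i\in D'}$.

\begin{lemma}\label{lem:step}
For $k\ge2$ and $D'\subseteq D$,
\[
\sum_{i\in D'}p_i\big(V_{k-1}(D'\setminus\{i\})-V_k(D')\big)_+\le\frac4k\,V_k(D').
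\]
\end{lemma}
\begin{proof}
Assume $|D'|>k$, since otherwise all terms vanish. Let $\tau$ and $m$ refer to $(D',k)$, and let $\tau'$ be the threshold of $(D'\setminus\{i\},k-1)$. For heavy $i$ we have $\tau'=\tau$, and the difference is zero. It suffices to bound the difference by $4(\tau-p_i)/k$ for light $i$.

Suppose $m\ge2$. By \eqref{eq:dual} at $t=\tau'$, the difference is at most $\tau'^2-\psi_{\tau'}(p_i)=(\tau'-p_i)_+^2$. At $t=(m\tau-p_i)/(m-1)$ we have $\sum_{j\ne i}\min(1,p_j/t)\le k-1$, so $\tau'\le t$. Hence $\tau'-p_i\le2(\tau-p_i)$, and the bound follows from $\tau\le1/k$.

Suppose $m=1$. In the equality case of \eqref{eq:dual}, use $\psi_{\tau'}\le\tau'^2$ for the $k-1$ heavy categories and $\psi_{\tau'}(x)\le2\tau'x$ for the others. This gives $V_{k-1}(D'\setminus\{i\})\le2\tau'(\tau-p_i)$, and $\tau'\le1/(k-1)\le2/k$.
\end{proof}

\paragraph{A representation by independent draws.}
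Let $|D|>n$ and let $X_1,X_2,\dots$ be independent draws from $p$. As in inverse sampling \citep{pathak1964inverse}, the set $S$ of the first $n$ distinct values has the law of $S^n$. For $i,j\in S$, equal or not, $P(X_1=i,X_2=j\mid S)=p_ip_jP_{\{i,j\}}(S)/P_\emptyset(S)$. Therefore
\begin{equation}\label{eq:rep}
\eus_n(u)=\E[u_{X_1}\mid S],\qquad\ebl_n=\E[g_{X_1}(f_{X_1}-f_{X_2})\mid S].
\end{equation}
Permuting $X_1,\dots,X_n$ does not change $S$, so these draws are exchangeable given $S$. In particular, the coefficients of the $g_i$ in $\ebl_n$ sum to $\E[f_{X_1}-f_{X_2}\mid S]=0$.

\begin{proof}[Proof of Proposition~\ref{prop:baseline}]
We may assume $|D|>n$. By \eqref{eq:rep} we may also assume $\mu=0$, $\|f\|_\infty\le1$ and $\|g\|_\infty\le1$, and we must bound $Q=\E[g_{X_1}f_{X_2}\mid S]$. Let $\ell=\lfloor n/2\rfloor$. For $0\le j\le\ell$, let $\mathcal F_j$ be generated by the first $j$ draws, and put
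\[
C_j=\{X_1,\dots,X_j\},\qquad\Sigma_j=f_{X_1}+\dots+f_{X_j},\qquad Y_j=V_{n-|C_j|}(D\setminus C_j).
\]
By exchangeability, $Q=\ell^{-1}\E[\Sigma_\ell\,\Gamma\mid S]$, where $\Gamma=\E[g_{X_{\ell+1}}\mid\mathcal F_\ell,S]$.

Given $\mathcal F_\ell$, the later draws that fall outside $C_\ell$ form an independent sequence from $p$ restricted to $D\setminus C_\ell$. This sequence determines $S$, and it is independent of the positions and values of the draws inside $C_\ell$. Hence
\[
\Gamma=\sum_{i\in C_\ell}p_ig_i+\Big(1-\sum_{i\in C_\ell}p_i\Big)\tilde e,
\]
where $\tilde e$ is the unordered set estimator of $g$ for the restricted distribution, with $n-|C_\ell|\ge2$ samples. So $\E[\Gamma\mid\mathcal F_\ell]=0$. The threshold variance is homogeneous of degree two in the weights, so Proposition~\ref{prop:equal} gives $\E[\|\Gamma\|^2\mid\mathcal F_\ell]\le\lambda_nY_\ell$. By Jensen's inequality,
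\[
\E\|Q\|^2\le\lambda_n\ell^{-2}\,\E[\Sigma_\ell^2Y_\ell].
\]
The two factors in this expectation are dependent, so we follow them together. Put $J_j=\Sigma_j^2+\ell-j$. For $j<\ell$ we have $0\le J_{j+1}\le2J_j$ and $\E[J_{j+1}\mid\mathcal F_j]\le J_j$. Since $n-|C_j|\ge n/2$, Lemma~\ref{lem:step} gives $\E[(Y_{j+1}-Y_j)_+\mid\mathcal F_j]\le8Y_j/n$. Therefore
\[
\E[J_{j+1}Y_{j+1}\mid\mathcal F_j]\le(1+16/n)\,J_jY_j .
\]
Iterating yields $\E[\Sigma_\ell^2Y_\ell]\le e^8\ell\,V_n$, which completes the proof.
\end{proof}

\section{Lower bounds for arbitrary estimators}\label{app:lower}
We prove Proposition~\ref{prop:lower}. Order the categories so that $p_1\ge p_2\ge\cdots$. Each bound averages over a random $f$ with $\|f\|_\infty\le1$, for a fixed $g$ with $\|g\|_\infty\le1$. In the expectation problem we read $g_i$ as $1$. In the gradient problem, the average squared error is at most the risk times $\E(1+|\mu|)^2$, so we also check that $\E\mu^2=O(1/k)$.

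\subsection{Unbiased estimators}
We follow the projection argument of \citet{aronow2026minimax}, adding adaptivity and the constraint on the scores. Let $\tau$ be the threshold for $k$ and put $\bar p_i=\min(p_i,\tau)$.

In the gradient problem, let $k\ge2$ and choose $g$ as follows. If $p_1\le1/2$, the $p_i$ are the side lengths of a possibly degenerate closed polygon, which gives unit vectors $g_i\in\mathbb R^2$ with $\sum_ip_ig_i=0$. Otherwise take $g_i=1$ for $i\ge2$ and $g_1=-(1-p_1)/p_1$. In this case $p_1|g_1|=1-p_1\ge(k-1)\tau$.

Let $\zeta_i$ be independent uniform signs and put $f_i=\zeta_i\bar p_i/(p_i\|g_i\|)$. Then $|f_i|\le1$, and in the gradient problem $\E\mu^2\le\tau+(k-1)^{-2}$. The target is $\sum_i\zeta_iy_i$ for fixed vectors $y_i$ with $\|y_i\|=\bar p_i$.

Let $e$ be unbiased with finite risk. Let $I_i$ indicate that it evaluates $f_i$, and put $\alpha_i=\E I_i$. The variables $\zeta_iI_i$ are orthogonal, because the event that $j$ is first evaluated after $i$ does not depend on $\zeta_j$. Flipping an unevaluated sign does not change the run, so $\E[e\zeta_iI_i]=\E[e\zeta_i]=y_i$. Bessel's inequality gives $\E\|e\|^2\ge\sum_i\bar p_i^2/\alpha_i$. Since $\sum_i\alpha_i\le k$ and $\psi_\tau(\bar p_i)=\psi_\tau(p_i)$, the average squared error is at least
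\[
\sum_i\bar p_i^2(1/\alpha_i-1)\ge\sum_i\psi_\tau(p_i)-k\tau^2=V_k .
\]
This proves (a). \qed

\subsection{Estimators with bias}
We use beta priors, as is classical for equal weights \citep{hodges1982minimax}, with one prior for each group of similar probabilities. Put
\[
K=\lceil k^{1/4}\rceil,\qquad k'=\lceil k+2k/K+K^3+1\rceil .
\]
Assume $|D|>k'$, since otherwise $V_{k'}=0$. Let $\tau$ be the threshold for $k'$ and $\bar p_i=\min(p_i,\tau)$. For $l=0,\dots,K$, define the group $D_l=\{i\ge2:\lfloor K\bar p_i/\tau\rfloor=l\}$. Draw independent $\eta_l\sim\mathrm{Beta}(K^2/2,K^2/2)$. Given these, draw independent signs with $P(\zeta_i=1)=\eta_l$ for $i\in D_l$.

In the gradient problem, take $g_i=(-1)^i$ for $i\ge2$ and $g_1=-\sum_{i\ge2}p_ig_i/p_1\in[-1,0]$. In both problems, put $f_1=0$ and $f_i=g_i\zeta_i\bar p_i/p_i$ for $i\ge2$. The target is then $\sum_{i\ge2}\bar p_i\zeta_i$. Each group is an interval of indices, and an alternating sum of decreasing terms is bounded by its first term. So, in the gradient problem,
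\[
\E\mu^2\le\sum_i\bar p_i^2+\sum_l\Big(\sum_{i\in D_l}(-1)^i\bar p_i\Big)^2\le2\tau\le2/k .
\]

Consider a run that evaluates the set $A$, and put $j_l=|D_l\cap A|$ and $r_l=\sum_{i\in D_l\setminus A}\bar p_i$. Adaptivity does not affect the posterior, under which the $\eta_l$ are independent beta variables with parameter sums $K^2+j_l$. A beta variable $\eta$ with parameter sum $s$ has variance $\E[\eta(1-\eta)]/s$. Hence the posterior variance of the target is
\[
\sum_l\E[4\eta_l(1-\eta_l)\mid\text{run}]\;Q_l,
\qquad Q_l=\sum_{i\in D_l\setminus A}\bar p_i^2+\frac{r_l^2}{K^2+j_l}.
\]

We claim that $\sum_lQ_l\ge V_{k'}$ in every run. With $t_l=\tau(1-l/K)$, use
\[
\frac{r_l^2}{K^2+j_l}\ge2t_lr_l-t_l^2(K^2+j_l).
\]
For $i\in D_l$ we have $0\le t_l-(\tau-\bar p_i)\le\tau/K$. An unevaluated category thus contributes $\bar p_i^2+2t_l\bar p_i\ge\psi_\tau(p_i)$, and an evaluated one contributes $-t_l^2\ge\psi_\tau(p_i)-\tau^2(1+2/K)$. The remaining terms total at least $-K^3\tau^2$, since $t_K=0$. As $\psi_\tau(p_1)\le\tau^2$, we obtain
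\[
\sum_lQ_l\ge\sum_{i\in D}\psi_\tau(p_i)-k'\tau^2=V_{k'} .
\]
The average squared error is at least the mean posterior variance, which is
\[
\E\sum_l4\eta_l(1-\eta_l)Q_l
\ge V_{k'}\,\E\min_l4\eta_l(1-\eta_l)
\ge V_{k'}\Big(1-\frac{K+1}{K^2+1}\Big).
\]
The last step uses $4\eta(1-\eta)=1-(2\eta-1)^2$ and $\E(2\eta_l-1)^2=1/(K^2+1)$. This proves (b). \qed

\section{The constant $c^*$}\label{app:constant}
The inner maximum in \eqref{eq:rho} is attained, since the function is continuous and vanishes at $0$ and at infinity. For $1<c'<c$ we have $1\le\beta(c')/\beta(c)\le(c-1)/(c'-1)$. So $\beta$ is continuous and nonincreasing. Since $(1+\beta)^2/\beta$ increases for $\beta\ge1$, the curve $\rho$ is continuous and strictly decreasing.

The choice $x=2.6$ gives $\beta(1.169)>2.229$. As $3.229^2/(4\cdot2.229)>1.169$, we get $\rho(1.169)>1$.

Since $3.23^2/(4\cdot2.23)<1.17$, the bound $\rho(1.17)<1$ follows from $\beta(1.17)\le2.23$. This is equivalent to $G\ge0$ on $[0,\infty)$, where
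\[
G(x)=2.23\,(0.17e^x+0.83-e^{-x})-x^2 .
\]
The function $G''$ is increasing, and $G''(2)>0.49$. Also $G(2.6)>0.029$ and $|G'(2.6)|<0.07$. Hence $G\ge0.029-0.07^2/0.98>0$ on $[2,\infty)$. On $[0,2]$ the function $G'$ is convex with $G'(0)>0>G'(2)$, so $G$ first increases and then decreases. As $G(0)=0$ and $G(2)>0$, it is nonnegative there too.

\end{document}
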